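\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}

\title{\bf Sharp Context and Depth Rates for\\ Narrow Transformer-Based Neural Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer can predict amplitudes of an unseen wavefunction from examples placed in its context. For $N$ examples, $L$ layers and $p$ configuration coordinates, Qin, Qu and Hero state a mean squared error of order $\sqrt{\log N/N}+p\log L/L$. Their embedding has a number of auxiliary coordinates that grows with the target accuracy. For the same function classes and the same type of layers, we prove the bound $\log N/N+p\log^2L/L^2$, using one attention head and embedding dimension $2p+8$. The error at their depth is thus squared, and the sufficient depth grows only like the square root of the system size, up to logarithms. The bound holds for every sampling distribution if tokens carry their index. The index is unnecessary when repeated configurations are improbable. We also remove the auxiliary coordinates altogether: with dimension $p+4$ and no index, a randomized construction attains $\log N/N+\log L/L$, with no dependence on $p$. The term $\log N/N$ is optimal at polynomial confidence. The exponent of $L^{-2}$ is optimal among narrow, polynomially bounded Transformers that are linear in the labels, as ours are.
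\end{abstract}

\section{Introduction}

A many-body wavefunction has exponentially many amplitudes, so classical computation must work with a compressed description. Neural quantum states use a network for this purpose \cite{carleo}, and Transformers allow one network to represent a whole family of states \cite{zhang}. In-context learning (ICL) selects a member of the family at inference time. The model reads $N$ configurations with their amplitudes and, with its weights fixed, predicts the amplitude at a new configuration.

Li et al.\ \cite{li} developed an approximation theory of ICL for classes with an integrable Fourier envelope, in the spirit of Barron \cite{barron}. Qin, Qu and Hero \cite{qqh} adapted it to wavefunctions. Their main theorem asserts error $O(\sqrt{\log N/N})$ for inputs in $\R^p$ of squared norm at most $B$, provided $L\ge B$ and $L/\log L\ge 2pB\sqrt{N/\log N}$. Both constructions store a list of features and coefficients in every token. The embeddings used in practice contain no such list, and \cite{qqh} leaves their analysis open.

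\begin{center}
\fbox{\parbox{0.92\linewidth}{\centering{\bf Question}: How accurately can a Transformer learn a wavefunction in context when its width may not grow with the accuracy?}}
\end{center}

We show that such a Transformer attains better rates than those stated for the wider ones. The table suppresses constants depending on the class and on $B$. In it, $P$ is a number of features and $|\mathcal N_\epsilon|$ is a covering number of the class.

\begin{center}
\begin{tabular}{llll}
\hline
 & Dimension & Mean squared error & Remarks\\\hline
\cite{li} & $p+2P+7$ & $\sqrt{\log N/N}+P/L+\log|\mathcal N_\epsilon|/P$ & allows label noise\\
\cite{qqh} & $\Omega(p\log L)$ & $\sqrt{\log N/N}+p\log L/L$ & eight heads\\
Theorem \ref{thm:main} & $2p+8$ & $\log N/N+p\log^2L/L^2$ & token index, or no ties\\
Theorem \ref{thm:plain} & $p+4$ & $\log N/N+\log L/L$ & random weights\\\hline
\end{tabular}
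\end{center}

Theorem \ref{thm:lower} gives lower bounds for both terms of Theorem \ref{thm:main}, and Corollary \ref{cor} treats normalized states and density operators. We compare with the bound of \cite{qqh} as stated and use no result from that paper.\footnote{Appendix A.5 of \cite{qqh} bounds a feature-approximation term only by a constant and then omits it. Our proofs keep track of the corresponding term.}

The main construction spreads the features over the tokens. Feed-forward layers write one hidden neuron into each example token, and an attention head then evaluates all neurons on all examples at once. The number of features therefore grows with the context length at no cost in width. Section \ref{sec:phys} credits the earlier work on which the individual steps draw.

{\bf Notation}: $\|\cdot\|$ is the Euclidean, Hilbert or operator norm, and $\|f\|_\mu$ is the $L^2(\mu)$ norm. We write $x_+=\max\{x,0\}$, $\sigma(x)=e^x/(1+e^x)$ and $[m]=\{1,\dots,m\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

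\section{Basic Concepts}

\subsection{Neural Quantum States}

For $n$ particles in $\R^D$, let $p=nD$ and $\cZ=\{z\in\R^p:\|z\|^2\le B\}$. For $n$ qudits of local dimension $d\ge2$, we use the scaling of \cite{qqh}: $p=n$, $B=d-1$ and $\cZ=\{0,\dots,d-1\}^n/\sqrt{n(d-1)}$. In both cases $\|z\|^2\le B$ on $\cZ$. We identify a wavefunction $\psi:\cZ\to\mathbb C$ with the pair of its real and imaginary parts.

For a probability measure $\nu$ on $\R^p\setminus\{0\}$ and $C>0$, let $\cG(\nu,C)$ consist of all $\psi$ whose two components have the form
\begin{equation}\label{eq:class}
g(z)=g_0+\operatorname{Re}\int a(\omega)\,\frac{e^{\mathrm i\omega^\top z}-1}{\sqrt B\,\|\omega\|}\,\nu(d\omega),\qquad |g_0|\le C,\quad |a(\omega)|\le C .
\end{equation}
This covers the classes $\cG$ of \cite{li,qqh}, which are required to satisfy
\[
C_\cG=\sup_{g\in\cG}|g(0)|+\int\|\omega\|\sup_{g\in\cG}|F_g(\omega)|\,d\omega<\infty,\qquad\text{where } g(z)=\int e^{\mathrm i\omega^\top z}F_g(\omega)\,d\omega .
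\]
Indeed, one takes $\nu(d\omega)\propto\|\omega\|\sup_g|F_g(\omega)|\,d\omega$ and $C=\max\{1,\sqrt B\}\,C_\cG$.

\subsection{Transformer}

The architecture is that of \cite{li,qqh}. Its state is a matrix with columns $h_1,\dots,h_{N+1}\in\R^E$. Each of the $L$ layers applies an attention sublayer with $M$ heads, followed by a feed-forward sublayer:
\begin{equation}\label{eq:layer}
h_i\leftarrow h_i+\frac1N\sum_{k=1}^M\sum_{j=1}^{N+1}V_kh_j\,\sigma(h_j^\top Q_k^\top K_kh_i),\qquad h_i\leftarrow h_i+U(Wh_i)_+ .
\end{equation}
All weight matrices are $E\times E$, so $E$ also limits the feed-forward width. The prediction $\widehat\psi(z_{N+1})\in\R^2$ consists of the last two entries of the last column.

\section{Generalization of Narrow Transformer-Based Neural Quantum States}

\subsection{In-context Learning}

Let $z_1,\dots,z_{N+1}$ be independent samples from a distribution $\mu$ on $\cZ$. The input columns are
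\[
h_i=(z_i,\ 1,\ \iota_i,\ 0_{E-p-4},\ y_i),\qquad y_i=\psi(z_i)\ \ (i\le N),\qquad y_{N+1}=0 .
\]
The \emph{plain embedding} has $\iota_i=\one\{i\le N\}$. Up to the order of rows and the amount of zero padding, it is the input matrix used in the proofs of \cite{qqh}. The \emph{indexed embedding} has $\iota_i=i$. For a fixed context, the generalization error is
\[
\cR(\psi)=\E_{z_{N+1}}\big|\widehat\psi(z_{N+1})-\psi(z_{N+1})\big|^2 .
\]
Throughout, $N,L\ge2$ and $0<\delta<1$.

\subsection{Generalization Analysis}

\begin{theorem}\label{thm:main}
Fix $\nu$ and $C$.

(a) There is a Transformer with $L$ layers, one head and $E=2p+8$, acting on the indexed embedding, with the following property. For every $\mu$ and $\delta$, with probability at least $1-\delta$ over $z_1,\dots,z_N$,
\begin{equation}\label{eq:main}
\sup_{\psi\in\cG(\nu,C)}\cR(\psi)\lesssim C^2\Big(\frac{\log(N/\delta)}N+\frac{p\log^2L}{L^2}\Big).
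\end{equation}

(b) For each unit vector $u$ and each $\Delta>0$, there is a Transformer of the same size acting on the plain embedding such that, for every $\mu$ and $\delta$, \eqref{eq:main} holds with probability at least $1-\delta-N^2\,\PP(|u^\top(z_1-z_2)|<\Delta)$.
\end{theorem}

With $\delta=N^{-10}$, the error is $O(C^2\log N/N)$ as soon as
\[
\frac L{\log L}\ge\sqrt{\frac{pN}{\log N}} .
\]
The depth condition of \cite{qqh} has $2nDB$ or $2nd$ in place of $\sqrt p$, and its conclusion is the square root of this rate.

The extra failure probability in (b) accounts for ties. If $\mu$ has no atoms, Fubini's theorem gives $\PP(u^\top z_1=u^\top z_2)=0$ for almost every $u$, so this term vanishes as $\Delta\to0$. On the discrete domain, one pair $(u,\Delta)$ separates all configurations. The term is then $N^2\sum_z\mu(z)^2$, which equals $N^2d^{-n}$ for uniform sampling.

The next result needs no index, no condition on ties and no padding.

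\begin{theorem}\label{thm:plain}
Fix $\nu$ and $C$. There is a random Transformer with $L$ layers, one head and $E=p+4$, acting on the plain embedding, with the following property. For every $\mu$ and $\delta$, with probability at least $1-\delta$ over $z_1,\dots,z_N$,
\[
\sup_{\psi\in\cG(\nu,C)}\E_{\rm weights}\,\cR(\psi)\lesssim C^2\Big(\frac{\log(N/\delta)}N+\frac{\log L}L\Big).
\]
\end{theorem}

Apart from the data, this embedding holds only a constant and a flag distinguishing the query. In this form, Theorem \ref{thm:plain} answers the question of \cite{qqh} on dispensing with the augmented embedding. It also gives the $\log L/L$ dependence reported in their experiments. Integrating over $\delta$ shows that, for any distribution over tasks $(\mu,\psi)$, some fixed choice of weights has average error $\lesssim C^2(\log N/N+\log L/L)$.

For the lower bounds, rescale so that $B=C=1$. For $R\ge1$, call a Transformer \emph{$R$-linear} if two conditions hold on all prompts with configurations in $\cZ$ and labels in $[-2,2]^2$. First, the prediction is linear in the labels; its dependence on the configurations is unrestricted. Second, all weights and all entries of all states are at most $R$ in absolute value. The Transformer of Theorem \ref{thm:main}(a) is $R$-linear with $R=(NL)^{O(1)}$.

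\begin{theorem}\label{thm:lower}
Let $B=C=1$, on either domain.

(a) If $e^{-N}\le\delta\le1/4$, there are $\nu$ and $\mu$ such that every estimator has, for some $\psi\in\cG(\nu,1)$, error $\cR(\psi)\ge\log(1/\delta)/(6N)$ with probability at least $\delta$.

(b) Let $p\ge2\log_2(16N)$, and fix $L,M,E,R$ and either embedding. There are $\nu$ and $\mu$ such that every $R$-linear Transformer of this size satisfies
\[
\sup_{\psi\in\cG(\nu,1)}\E\,\cR(\psi)\gtrsim\frac1{pME^2L^2\log(2MER)} .
\]
\end{theorem}

In particular, suppose $2\log_2(16N)\le p\le(\log N)^{O(1)}$. For polynomially bounded, label-linear Transformers of the size in Theorem \ref{thm:main}(a), the optimal worst-case error is then $N^{-1}+L^{-2}$ up to logarithmic factors.

\paragraph{Proof Sketch}
For Theorem \ref{thm:main}, we find $s^2$ sigmoid neurons, each used with $r\approx\sqrt p\log(ps)$ shifts of its bias, that approximate the whole class uniformly to accuracy $1/s$. Iterating the tent map unpacks their parameters into $s^2$ tokens in $O(s\log(ps))$ layers. Multiplication by the resulting kernel matrix then takes $2r$ layers and is exact. After $s$ such multiplications, a Chebyshev recursion has squared error $O(s^{-2}+\log(N/\delta)/N)$. For Theorem \ref{thm:plain}, each attention layer performs one boosting step with a fresh random halfspace, so nothing needs to be stored. Theorem \ref{thm:lower}(b) holds because a label-linear predictor must encode the relevant frequencies in its weights, and the weights can encode only so many.

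\subsection{Physical Representation}\label{sec:phys}

Varying the query with a fixed context produces a function $\widehat\psi$ on $\cZ$. Let $|\cZ|$ be the volume or cardinality of $\cZ$, and take norms with respect to Lebesgue or counting measure. Put $\overline\psi=\widehat\psi/\|\widehat\psi\|$, or any unit vector if $\widehat\psi=0$.

\begin{corollary}\label{cor}
Let $\mu$ be uniform on $\cZ$. On the event \eqref{eq:main}, every $\psi\in\cG(\nu,C)$ with $\|\psi\|=1$ satisfies
\[
\frac{\|\overline\psi-\psi\|^2+\|\overline\psi\,\overline\psi^\dagger-\psi\psi^\dagger\|_F^2}{|\cZ|}\lesssim C^2\Big(\frac{\log(N/\delta)}N+\frac{p\log^2L}{L^2}\Big).
\]
\end{corollary}

The normalizing factor in \cite[Theorem 2]{qqh} is at least $|\cZ|$, so under uniform sampling the rate of that theorem is squared as well. We close this section by placing the results among earlier ones.

\begin{itemize}
\item{\bf In-context regression.} The closest results are \cite{li,qqh}. Minimax ICL rates for H\"older classes \cite{ching} have exponents that deteriorate with $p$. Newton-type constructions \cite{giannou} need few layers, but their width is at least the number of features. Attention can perform kernel gradient descent when its nonlinearity matches the kernel \cite{cheng}. Gaussian kernel regression is possible in embedding dimension $p+11$, with feed-forward width growing polynomially in $N$ \cite{yan}. Our kernel depends on an arbitrary measure $\nu$, and neither width grows.

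\item{\bf Origins of the tools.} Fast rates for noiseless kernel regression are known outside the Transformer setting; see \cite{long}. Lemma \ref{lem:filter} is a standard argument of that kind, and the Chebyshev recursion is one of Brakhage's methods \cite{brakhage}. Uniform random-feature approximation by duality appears in \cite{chen}. Network weights are placed in specially supplied prompt tokens in \cite{panigrahi,nakada}, whereas our Transformer writes them itself into ordinary examples. It does so by bit extraction \cite{bartlett,yarotsky}. Drawing a fresh random feature at each step goes back to \cite{dai}. The dimension count in Theorem \ref{thm:lower}(b) follows Barron's lower bound for linear methods \cite{barron}.
\end{itemize}

\section{Conclusion}

A single-head Transformer of width $2p+8$ learns every class \eqref{eq:class} in context at the optimal statistical rate, with a depth term of order $L^{-2}$ up to logarithms. With no auxiliary coordinates, the depth term $\log L/L$ is still attainable.

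Several questions remain. Like those of \cite{li,qqh}, our theorems assert existence in exact real arithmetic and do not analyze training. The weights in Theorem \ref{thm:main}(a) have polynomial magnitude, but some require about $s\log(ps)$ binary digits. We do not know whether $L^{-2}$ is attainable without an index for distributions with heavy atoms, or whether nonlinear use of the labels can beat it. The optimal power of $p$ is also open.

\appendix

\section{Proof of Theorem \ref{thm:main}}

Rescaling rows of the state by an invertible diagonal matrix can be absorbed into the weights in \eqref{eq:layer}. We therefore assume $B=C=1$ in all proofs. Writing $\rho=\|\omega\|$ and $u_\omega=\omega/\rho$, each component of $\psi$ becomes
\begin{equation}\label{eq:ridge}
g(z)=g_0+\int h_\omega(u_\omega^\top z)\,\nu(d\omega),\qquad h_\omega(0)=0,\qquad h_\omega'(x)=|a(\omega)|\cos(\rho x+\varphi_\omega),
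\end{equation}
where $\varphi_\omega=\arg(\mathrm i a(\omega))$. In particular, $|h_\omega|\le2/\rho$, and $|g|\le2$ on the unit ball. For an even integer $s\ge2$, set
\[
m=s^2,\qquad r=\lceil\sqrt p\log(2ps)\rceil,\qquad\Lambda=3\max\{r,s\}.
\]
We state three lemmas and combine them. Their proofs follow in the next appendices.

\subsection{Universal Feature Representation}

\begin{lemma}\label{lem:features}
There are $(v_j,\theta_j)\in[-\Lambda,\Lambda]^{p+1}$, $j\in[m]$, depending only on $\nu$ and $s$, such that every $g$ of the form \eqref{eq:ridge} admits coefficients $|b_{jk}|\le196$ with
\[
\sup_{\|z\|\le1}\Big|g(z)-\frac1{mr}\sum_{j=1}^m\sum_{k=1}^rb_{jk}\,\sigma(v_j^\top z+\theta_j-k)\Big|\lesssim\frac1s .
\]
\end{lemma}

\subsection{Learning by Polynomial Filters}

Let $\Phi$ be a measurable map from $\cZ$ into the unit ball of a separable real Hilbert space. Define
\begin{equation}\label{eq:K}
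(\cK f)(z)=\frac1N\sum_{i=1}^N\langle\Phi(z),\Phi(z_i)\rangle f(z_i),\qquad\lambda=\frac{10\log(8N/\delta)}N .
\end{equation}

\begin{lemma}\label{lem:filter}
With probability at least $1-\delta$, the following holds for all $A>0$ and all polynomials $P$ satisfying $|P(x)|\le1$ and $1-P(x)\le Ax$ on $[0,1]$. For every vector $w$ and every bounded measurable function $e$,
\[
\|P(\cK)\langle w,\Phi\rangle\|_\mu^2\le\Big(\lambda+2\max_{x\in[0,1]}xP(x)^2\Big)\|w\|^2,\qquad
\|P(\cK)e\|_\mu^2\le(18+4\lambda A)\|e\|_\infty^2 .
\]
\end{lemma}

Define polynomials by $W_{-1}=-1$, $W_0=1$ and $W_{t+1}(x)=(2-4x)W_t(x)-W_{t-1}(x)$. By induction,
\[
W_t(\sin^2\vartheta)=\frac{\sin((2t+1)\vartheta)}{\sin\vartheta}=\sum_{|j|\le t}\cos(2j\vartheta).
\]
Put $P_s=W_s/(2s+1)$. Since $1-\cos(2j\vartheta)\le2j^2\sin^2\vartheta$, on $[0,1]$ we have
\begin{equation}\label{eq:cheb}
|P_s(x)|\le1,\qquad1-P_s(x)\le2s^2x,\qquad xP_s(x)^2\le(2s+1)^{-2}.
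\end{equation}

\subsection{Transformer Implementation}

\begin{lemma}\label{lem:tf}
Let $m\le N$, and let $(v_j,\theta_j)\in[-\Lambda,\Lambda]^{p+1}$, $j\in[m]$, be arbitrary. There are $(\tilde v_j,\tilde\theta_j)$, within $1/(ps)$ of $(v_j,\theta_j)$ in each coordinate, with the following property. Let $\cK$ be defined by
\[
\Phi(z)=(mr)^{-1/2}\big(\sigma(\tilde v_j^\top z+\tilde\theta_j-k)\big)_{j\in[m],\,k\in[r]} .
\]
On the indexed embedding, some one-head Transformer with $E=2p+8$ outputs $(g-P_s(\cK)g)(z_{N+1})$ for each component $g$ of any $\psi:\cZ\to[-2,2]^2$. It has at most $c_1s\sqrt p\log(2ps)$ layers, where $c_1\ge1$ is absolute, and it is $R$-linear with $R=(Nps)^{O(1)}$.

Given $u$ and $\Delta$, a Transformer obeying the same bounds on $E$, $M$ and depth gives the same output on the plain embedding whenever $|u^\top(z_i-z_j)|\ge\Delta$ for all $i<j\le N$.
\end{lemma}

\subsection{Composition of the Bounds}

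Let $s$ be the largest even integer with $s^2\le N$ and $s\le L/(4c_1\sqrt p\log L)$. If $s<2$, the right side of \eqref{eq:main} is at least a positive constant, and the zero predictor suffices. Otherwise $2ps\le L^3$, so the Transformer of Lemma \ref{lem:tf} fits into $L$ layers. Unused layers receive zero weights.

Apply Lemma \ref{lem:tf} to the neurons of Lemma \ref{lem:features}. Passing to $(\tilde v_j,\tilde\theta_j)$ changes each argument of $\sigma$ by at most $(\sqrt p+1)/(ps)\le2/s$. Hence $g=\langle w,\Phi\rangle+e$, where $w=(mr)^{-1/2}(b_{jk})$ has $\|w\|\le196$ and $\|e\|_\infty\lesssim1/s$. Lemma \ref{lem:filter} and \eqref{eq:cheb} give, for all $g$ simultaneously,
\[
\|P_s(\cK)g\|_\mu^2\lesssim\lambda+s^{-2}+(1+\lambda s^2)s^{-2}\lesssim\frac{\log(N/\delta)}N+\frac{p\log^2L}{L^2}.
\]
Adding the two components proves (a). A union bound over the pairs $i<j$ proves (b). \qed

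\section{Proof of Lemma \ref{lem:features}}

\paragraph{A random feature.}
Draw $\omega\sim\nu$. If $\rho>s$, set $f=0$, with $v=0$ and $\theta=0$. Otherwise put $\kappa=\max\{\rho,r\}$ and $\alpha=\rho/\kappa\le1$. Draw $\theta$ uniformly from $[-3\kappa,3\kappa]$ and, independently, $\varphi$ uniformly from $[0,2\pi)$. Set $v=\kappa u_\omega$ and $f(z)=F(u_\omega^\top z)$, where
\[
F(x)=\frac1r\sum_{k=1}^r\cos(\alpha(k-\theta)+\varphi)\,\big[\sigma(\kappa x+\theta-k)-\sigma(\theta-k)\big].
\]
Then $(v,\theta)\in[-\Lambda,\Lambda]^{p+1}$ and $F(0)=0$. The function $\sigma'$ is unimodal with integral $1$ and maximum $1/4$, so $\sum_k\sigma'(y-k)\le2$. Thus $|F'|\le2\kappa/r$. We distinguish two cases.
\begin{itemize}
\item If $\rho\le r$, then $F$ is $2$-Lipschitz.
\item If $r<\rho\le s$, then $F$ is $2s$-Lipschitz and $|F|\le5/r$. Indeed, $\alpha=1$, so the partial sums of the cosines are bounded by $1/\sin(1/2)<2.1$. The sequence $\sigma(y-k)$ decreases in $k$ and lies in $[0,1]$, and Abel summation gives the bound.
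\end{itemize}

\paragraph{Representation in expectation.}
Let $\rho\le s$ and $|x|\le1$. Substituting $y=\kappa x+\theta-k$ gives
\[
\E_\theta F'(x)=\frac1{6r}\sum_{k=1}^r\int_{I_k}\cos(\rho x+\varphi-\alpha y)\,\sigma'(y)\,dy,
\]
where each interval $I_k$ contains $[-\kappa,\kappa]$. The logistic density $\sigma'$ has characteristic function $\beta(\alpha)=\pi\alpha/\sinh(\pi\alpha)$, which exceeds $1/4$ on $(0,1]$. Its mass outside $[-\kappa,\kappa]$ is at most $2e^{-r}\le1/s$. Therefore
\[
\big|6\,\E_\theta F'(x)-\beta(\alpha)\cos(\rho x+\varphi)\big|\le1/s .
\]
Given $g$, put $A_g=12|a(\omega)|\cos(\varphi-\varphi_\omega)/\beta(\alpha)$, with $A_g=0$ if $\rho>s$. Then $|A_g|\le48$. Since
\[
2\,\E_\varphi[\cos(\varphi-\varphi_\omega)\cos(\rho x+\varphi)]=\cos(\rho x+\varphi_\omega),
\]
we obtain $|\E_{\theta,\varphi}[A_gF'(x)]-h_\omega'(x)|\le8/s$. Integrate in $x$ from $0$, and use $|h_\omega|\le2/s$ when $\rho>s$. This gives
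\begin{equation}\label{eq:mean}
\sup_{\|z\|\le1}\big|g(z)-g_0-\E[A_gf(z)]\big|\le8/s .
\end{equation}

\paragraph{One sample for the whole class.}
Let $f_1,\dots,f_J$ be independent copies of $f$, where $J=m/2$. Let $\varepsilon_j$ be independent random signs. We claim that
\begin{equation}\label{eq:rad}
\E\sup_{\|z\|\le1}\Big|\sum_j\varepsilon_jf_j(z)\Big|\lesssim s .
\end{equation}
Condition on the $f_j$, and split the nonzero terms according to the two cases above. By contraction (Lemma \ref{lem:rad}), the first group contributes at most $4\,\E\|\sum_j\varepsilon_ju_{\omega_j}\|\le4\sqrt J$. For the second group, take an $s^{-2}$-net of the ball with at most $(3s^2)^p$ points. Passing to the net costs at most $J\cdot2s\cdot s^{-2}=s$. The expected maximum over the net is at most
\[
\frac5r\sqrt{2J\log\big(2(3s^2)^p\big)}\le5\sqrt3\,s .
\]
This proves \eqref{eq:rad}.

Let $\zeta$ range over signed measures on the ball of total variation at most one, and write $\zeta f=\int f\,d\zeta$. Symmetrization, contraction applied to $|\cdot|$, and \eqref{eq:rad} give
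\[
\E\sup_\zeta\Big(\E|\zeta f|-\frac1J\sum_j|\zeta f_j|\Big)\le\frac2J\,\E\sup_\zeta\sum_j\varepsilon_j\,\zeta f_j\lesssim\frac1s .
\]
Fix a sample for which the supremum on the left is $\lesssim1/s$. This choice does not involve $g$. The set $Z=\{J^{-1}\sum_j\beta_jf_j:|\beta_j|\le48\}$ is compact and convex. By the Hahn--Banach and Riesz theorems, the uniform distance from $\E[A_gf]$ to $Z$ equals
\[
\sup_\zeta\Big(\E[A_g\,\zeta f]-\frac{48}J\sum_j|\zeta f_j|\Big)\le48\sup_\zeta\Big(\E|\zeta f|-\frac1J\sum_j|\zeta f_j|\Big)\lesssim\frac1s .
\]

By \eqref{eq:mean}, $g$ is thus within $O(1/s)$ of an element of $g_0+Z$. Expanding the $f_j$ writes this element as a constant $c_0$ with $|c_0|\le49$, plus a sum of the required form over $j\le J$ with $|b_{jk}|\le96$. The remaining $J$ neurons represent $c_0$ exactly: take $v_j=0$, $\theta_j=r$ and $b_{jk}=2c_0/\sigma(r-k)$. \qed

\section{Proof of Lemma \ref{lem:filter}}

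Let $\Sigma=\E[\Phi(z)\otimes\Phi(z)]$, and let $\widehat\Sigma$ be its empirical version on $z_1,\dots,z_N$. We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:cov}
\Sigma\preceq2\widehat\Sigma+\lambda I .
\end{equation}
It suffices to treat finite dimensions. Indeed, the events for the compressions to the first $1,2,\dots$ basis vectors decrease to \eqref{eq:cov}. We may also assume $\lambda<\|\Sigma\|\le1$, since otherwise \eqref{eq:cov} is trivial.

Put $\xi_i=(\Sigma+\lambda I)^{-1/2}\Phi(z_i)$ and $G=\E\,\xi_i\xi_i^\top$. Then $\|\xi_i\|^2\le1/\lambda$, $\operatorname{tr}G\le1/\lambda$ and $1/2\le\|G\|\le1$. The centered matrices $X_i=(G-\xi_i\xi_i^\top)/N$ satisfy $X_i\preceq I/N$ and $\sum_i\E X_i^2\preceq G/(N\lambda)$. Since $N\ge N\lambda\ge20$, Lemma \ref{lem:bern} applies with $t=1/2$ and yields
\[
\PP\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge\frac12\Big)\le\frac8\lambda\,e^{-N\lambda/10}\le\delta .
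\]
Outside this event, $\Sigma-\widehat\Sigma\preceq(\Sigma+\lambda I)/2$, which is \eqref{eq:cov}.

The first inequality of the lemma now follows from $P(\cK)\langle w,\Phi\rangle=\langle P(\widehat\Sigma)w,\Phi\rangle$. For the second, write $P(x)=1-xq(x)$, so that $0\le q\le A$ and $0\le xq(x)\le2$ on $[0,1]$. Let $Se=N^{-1}\sum_ie(z_i)\Phi(z_i)$. With the normalized inner product on $\R^N$, we have $SS^*=\widehat\Sigma$. Moreover, $P(\cK)e=e-\langle q(\widehat\Sigma)Se,\Phi\rangle$. By \eqref{eq:cov},
\[
\|\langle q(\widehat\Sigma)Se,\Phi\rangle\|_\mu^2\le\max_{x\in[0,1]}(2x+\lambda)\,x\,q(x)^2\,\|e\|_\infty^2\le(8+2\lambda A)\|e\|_\infty^2 .
\]
The inequality $(a+b)^2\le2a^2+2b^2$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:tf}}

Name the $p+4$ padding rows $v\in\R^p$, $\theta$, $c$, $c'$ and $b$. Any sublayer can be skipped by giving it zero weights.

\paragraph{Gated updates.}
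Suppose an entry $\iota$ of a column is within $1/4$ of an integer $i$. For an integer $t$, put $G=\Xi\,(4t+2-4\iota)$. Then $G\ge\Xi$ if $i\le t$, and $G\le-\Xi$ otherwise. Hence
\[
x\,\one\{i\le t\}=(x+G)_+-G_+\qquad\text{whenever }|x|\le\Xi .
\]
The constant row makes affine functions of a column available to the feed-forward sublayer. Using at most $2p+6$ hidden units, one sublayer can therefore add to each of $p+2$ rows an affine function of the column multiplied by $\one\{t<i\le t'\}$. In particular, it can overwrite or clear these rows, on a range of indices or everywhere. We take $\Xi$ larger than every quantity gated below.

\paragraph{Writing the neurons.}
Let $\mathsf T(x)=\min\{2x,2-2x\}$ be the tent map on $[0,1]$, and let $\ell=\lceil\log_2(2\Lambda ps)\rceil\lesssim r$. The iterate $\mathsf T^\ell$ maps each closed dyadic interval of length $2^{-\ell}$ onto $[0,1]$. Consequently, for any $y_1,\dots,y_s\in[0,1]$, there is $x_0\in[0,1]$ with
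\[
|\mathsf T^{t\ell}(x_0)-y_t|\le2^{-\ell},\qquad t\in[s].
\]
To see this, set $x_s=y_s$. For $t=s-1,\dots,1$, choose a $\mathsf T^\ell$-preimage $x_t$ of $x_{t+1}$ in such a dyadic interval containing $y_t$. Finally, let $x_0$ be any preimage of $x_1$.

Applying this coordinatewise gives seeds $\xi_0,\dots,\xi_{s-1}\in[0,1]^{p+1}$ such that
\[
(\tilde v_{as+t},\tilde\theta_{as+t}):=\Lambda\big(2\mathsf T^{t\ell}(\xi_a)-1\big),\qquad0\le a<s,\quad t\in[s],
\]
is within $2\Lambda2^{-\ell}\le1/(ps)$ of $(v_{as+t},\theta_{as+t})$ in every coordinate. The feed-forward sublayers proceed as follows.
\begin{enumerate}
\item For $a=0,\dots,s-1$: in the columns with $as<i\le(a+1)s$, add $\xi_a$ to $(v,\theta)$ and add $\iota-as$ to $c$.
\item For $t=s,s-1,\dots,1$: add $1$ to every entry of $(v,\theta)$ in the columns whose entry $c$ rounds to $t$. Then, in all columns, apply $\ell$ times to each entry $x$ of $(v,\theta)$ the two successive updates
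\[
x\leftarrow x+(x-1)_+,\qquad x\leftarrow x-2(x-2)_+ .
\]
\item Replace each entry $x$ of $(v,\theta)$ by $\Lambda(2x-3)$.
\end{enumerate}
The pair of updates in step 2 fixes $[0,1]$ pointwise and sends $1+y$ to $1+\mathsf T(y)$ for $y\in[0,1]$. Column $as+t$ is shifted into $[1,2]$ when $t$ rounds remain, so it leaves step 2 with the value $1+\mathsf T^{t\ell}(\xi_a)$. After step 3, every column $j\le m$ holds $(\tilde v_j,\tilde\theta_j)$. This phase takes $O(s\ell)$ layers.

\paragraph{The Chebyshev recursion.}
We process the two label rows one after the other. Call the current one $x$, and set $b\leftarrow2x$ and $c'\leftarrow0$. Repeat the following round $s$ times.
\begin{enumerate}
\item Set $c_i\leftarrow x_i\one\{i\le N\}$.
\item For $k=1,\dots,r$, apply two layers. Their attention sublayers are on the left and their feed-forward sublayers on the right:
\begin{align*}
c_i'&\leftarrow c_i'+\frac1N\sum_{j=1}^{N+1}c_j\,\sigma(v_i^\top z_j+\theta_i-k),&c_i'&\leftarrow c_i'\one\{i\le m\},\\
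b_i&\leftarrow b_i-\frac4{mr}\sum_{j=1}^{N+1}c_j'\,\sigma(v_j^\top z_i+\theta_j-k),&c_i'&\leftarrow0 .
\end{align*}
\item Set $x\leftarrow x+b$.
\end{enumerate}
Here $v_i$ and $\theta_i$ denote the current entries of column $i$. Thanks to the constant row, each argument of $\sigma$ is a bilinear form in columns $i$ and $j$. One head therefore suffices.

Let $\cK$ act on $\R^{N+1}$ by formula \eqref{eq:K}. Step 2 performs exactly $b\leftarrow b-4\cK x$. The label row after $t$ rounds thus obeys
\[
x^{(t+1)}=(2-4\cK)x^{(t)}-x^{(t-1)},\qquad x^{(-1)}=-x^{(0)},
\]
so $x^{(t)}=W_t(\cK)x^{(0)}$. We have $x^{(0)}=(g(z_i))_{i\le N+1}-g(z_{N+1})e_{N+1}$ and $\cK e_{N+1}=0$. It follows that
\[
x^{(s)}_{N+1}=(2s+1)\big(P_s(\cK)g-g\big)(z_{N+1}).
\]
A last sublayer multiplies the row by $-1/(2s+1)$. The total depth is $O(s\ell+sr)$, as required.

For arbitrary labels in $[-2,2]$, the context block of $\cK$ is symmetric with spectrum in $[0,1]$. The root mean square of $x^{(t)}$ over the context is therefore at most $2(2t+1)$. This number bounds $|c'|$ in the next round, and four times it bounds the total change of each $b_i$ in that round. Hence $x$, $b$, $c$ and $c'$ remain $O(s^3)$. All states, the constant $\Xi$ and all weights are then bounded by $(Nps)^{O(1)}$, and the output is linear in the labels.

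\paragraph{The plain embedding.}
We may assume $\Delta\le1$. Put $\tau=\log(4N)/\Delta$ and prepend two layers. The first copies the flag $\iota$ into $c$ and replaces $\iota$ by $1-\iota/2$. The second performs
\[
\iota_i\leftarrow\iota_i+\sum_{j=1}^{N+1}c_j\,\sigma\big(\tau u^\top(z_i-z_j)+3\tau(1-c_i)\big)
\]
and clears $c$. For $i\le N$, the result is within $Ne^{-\tau\Delta}=1/4$ of the rank of $u^\top z_i$ in the context. For the query, it is within $1/4$ of $N+1$. All gates above tolerate this error, so the construction runs exactly as before with the examples reordered by rank. The operator $\cK$ on functions does not depend on that order. \qed

\section{Proof of Theorem \ref{thm:plain}}

\paragraph{Features and step sizes.}
Draw $\omega\sim\nu$ and, independently, $\theta$ uniformly from $[-1,1]$. Put $\phi^+(z)=\one\{u_\omega^\top z>\theta\}$ and $\phi^-=1-\phi^+$. Regard $\Phi(z)=(\phi^+(z),\phi^-(z))$ as a unit vector in the $L^2$ space of $\R^2$-valued functions of $(\omega,\theta)$. For $|x|\le1$,
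\[
h_\omega(x)=h_\omega(-1)+2\,\E_\theta\big[h_\omega'(\theta)\one\{x>\theta\}\big].
\]
Thus \eqref{eq:ridge} gives $g=\langle w,\Phi\rangle$ with $w=(c_0+2h_\omega'(\theta),\,c_0)$, where $c_0=g_0+\int h_\omega(-1)\,d\nu$. In particular, $\|w\|^2\le20$.

Let $\gamma=3\log L/L$. If $\gamma>1/2$, the zero predictor suffices. Otherwise put $\beta_t=(1+\gamma)^{t-1}$ and $\eta_t=\gamma\beta_t=\beta_{t+1}-\beta_t$. Let $T$ be the last index with $\eta_T\le1$. Then
\[
T\le1+\frac{2\log L}\gamma\le L,\qquad\frac1{2\gamma}\le\sum_{t\le T}\eta_t\le\frac1\gamma .
\]

Write $\langle f,f'\rangle_N=N^{-1}\sum_{i\le N}f(z_i)f'(z_i)$. With independent copies $\phi_t^\pm$ of $\phi^\pm$, define
\[
A_tf=\langle\phi_t^+,f\rangle_N\,\phi_t^++\langle\phi_t^-,f\rangle_N\,\phi_t^-,\qquad f_0=g,\qquad f_t=(I-\eta_tA_t)f_{t-1}.
\]
Then $\E A_t=\cK$ and $\|A_tf\|_\infty^2\le\langle f,A_tf\rangle_N$. On the context, $0\preceq A_t\preceq I$.

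\paragraph{Error of the iteration.}
Fix a context in the event of Lemma \ref{lem:filter}. All expectations below are over the weights. Put $\Pi_t(x)=\prod_{t<j\le T}(1-\eta_jx)$. Then
\[
f_T=\Pi_0(\cK)g+\sum_{t=1}^T\eta_t\,\Pi_t(\cK)(\cK-A_t)f_{t-1},
\]
and the summands are martingale differences in $L^2(\mu)$. We have $x\Pi_0(x)^2\le xe^{-x/\gamma}\le\gamma$ and $1-\Pi_t(x)\le x/\gamma$. Bound each conditional variance by the second moment of $\eta_t\Pi_t(\cK)A_tf_{t-1}$, and apply Lemma \ref{lem:filter}. This gives
\begin{equation}\label{eq:var}
\E\|f_T\|_\mu^2\le20(\lambda+2\gamma)+(18+4\lambda/\gamma)\sum_t\eta_t^2\,\E\langle f_{t-1},\cK f_{t-1}\rangle_N .
\end{equation}

To bound the sum, let $\bar f_t=\E f_t=\prod_{j\le t}(I-\eta_j\cK)g$ and $\xi_t=f_t-\bar f_t$. The contribution of the means is
\[
V:=\sum_t\eta_t^2\langle\bar f_{t-1},\cK\bar f_{t-1}\rangle_N=\sum_t\eta_t^2\Big\|\widehat\Sigma\prod_{j<t}(I-\eta_j\widehat\Sigma)w\Big\|^2\le20\max_{x\in[0,1]}\sum_t\eta_t^2x^2e^{-2x(\beta_t-1)} .
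\]
Since $\beta_{t+1}\le2\beta_t$, the $t$-th term of the last sum is at most $e^2\gamma\int_{\beta_t}^{\beta_{t+1}}\beta x^2e^{-x\beta}\,d\beta$. Hence $V\le20e^2\gamma$.

The fluctuations satisfy $\xi_t=(I-\eta_tA_t)\xi_{t-1}+\eta_t(\cK-A_t)\bar f_{t-1}$. The cross term in $\E\|\xi_t\|_N^2$ vanishes because $\xi_{t-1}$ is centered and independent of $A_t$. Using $A_t^2\preceq A_t$ and $\eta_t\le1$, we get
\[
\E\|\xi_t\|_N^2\le\E\|\xi_{t-1}\|_N^2-\eta_t\,\E\langle\xi_{t-1},\cK\xi_{t-1}\rangle_N+\eta_t^2\langle\bar f_{t-1},\cK\bar f_{t-1}\rangle_N .
\]
Summing over $t$ gives $\sum_t\eta_t\,\E\langle\xi_{t-1},\cK\xi_{t-1}\rangle_N\le V$. The sum in \eqref{eq:var} is therefore at most $2V$, and $\E\|f_T\|_\mu^2\lesssim\lambda+\gamma$.

\paragraph{Implementation.}
View $A_t$ as an $(N+1)\times(N+1)$ matrix whose last column is zero. Starting from a label row, the recursion $x^{(t)}=(I-\eta_tA_t)x^{(t-1)}$ gives $-x^{(T)}_{N+1}=(g-f_T)(z_{N+1})$. Layer $t$ of the Transformer applies $I-\eta_t\tilde A_t$ to both label rows, where
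\[
\tilde A_t(i,j)=\frac1N\,\sigma\big(\tau(u_{\omega_t}^\top z_i-\theta_t)(u_{\omega_t}^\top z_j-\theta_t)-5\tau(1-\iota_j)\big).
\]
This is a single head. All feed-forward sublayers vanish except that of layer $T$, which negates the label rows using four units.

It remains to compare the two recursions, for a fixed query. Let $0<\Delta\le1$. With probability at least $1-(N+1)\Delta$, all $N+1$ numbers $|u_{\omega_t}^\top z_i-\theta_t|$ are at least $\Delta$. On that event, the entries of $N(A_t-\tilde A_t)$ are at most $e^{-\tau\Delta^2}$ in absolute value. They are always at most $1$. Hence
\[
\E\|A_t-\tilde A_t\|_{\infty\to\infty}^2\le4e^{-2\tau\Delta^2}+4(N+1)\Delta\le(L+1)^{-8}
\]
for suitable $1/\Delta$ and $\tau$, both polynomial in $N$ and $L$.

A factor $I-\eta_tA_t$ does not increase $\|\cdot\|_N$, and it changes each coordinate by at most $\|\cdot\|_N$. Products of at most $L$ such factors thus have $\infty\to\infty$ norm at most $L+1$. The actual label row $\tilde x^{(t)}$ satisfies
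\[
\tilde x^{(t)}-x^{(t)}=(I-\eta_tA_t)(\tilde x^{(t-1)}-x^{(t-1)})+\eta_t(A_t-\tilde A_t)\tilde x^{(t-1)},
\]
and $\tilde x^{(t-1)}$ is independent of layer $t$. Let $\epsilon=\max_t(\E\|\tilde x^{(t)}-x^{(t)}\|_\infty^2)^{1/2}$. Unrolling the recursion gives $\epsilon\le L(L+1)^{-3}(2(L+1)+\epsilon)$, so $\epsilon\le3/L$. The sigmoid therefore adds only $O(L^{-2})$ to the mean squared error, up to a constant factor. \qed

\section{Proof of Theorem \ref{thm:lower}}

After rescaling, both domains contain the cube $\{0,p^{-1/2}\}^p$.

\paragraph{Part (a).}
Let $z_*=p^{-1/2}(1,\dots,1)$, and let $\nu$ be the point mass at $z_*$. The real functions $\psi_\pm(z)=\pm\sin(z_*^\top z)$ belong to $\cG(\nu,1)$. Let $\mu$ give mass $q=\log(1/(2\delta))/(2N)\le1/2$ to $z_*$ and the rest to $0$.

All examples equal $0$ with probability $(1-q)^N\ge e^{-2qN}=2\delta$. In that event the two targets produce the same context. Any prediction at $z_*$ is at distance at least $\sin1$ from one of the two values. For one sign, therefore, with probability at least $\delta$ the error is at least $q\sin^21\ge\log(1/\delta)/(6N)$.

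\paragraph{Part (b).}
Let $\mu$ be uniform on the cube. For nonempty $S\subseteq[p]$, let $\omega_S=\pi\sqrt p\,\one_S$ and $\chi_S(z)=\cos(\omega_S^\top z)$. On the cube these are the parity functions, which are orthonormal in $L^2(\mu)$. Also $\|\omega_S\|\le\pi p$.

For an $R$-linear Transformer $\Theta$, let $e_\Theta(S)$ be the mean squared error of its first output when the target is $\chi_S$, averaged over context and query. Say that $\Theta$ \emph{learns} $S$ if $e_\Theta(S)\le1/4$. For fixed $z_1,\dots,z_N$ and real labels, the first output lies, as a function of the query, in a subspace of $L^2(\mu)$ of dimension at most $N$. The squared norms of the projections of the $\chi_S$ onto this subspace sum to at most $N$. If $S$ is learned, the expectation of its squared projection is at least $3/4$. Thus $\Theta$ learns at most $4N/3$ sets.

Next we cover the family of Transformers. On the cube where weights and states are bounded by $R$, each sublayer in \eqref{eq:layer} is jointly Lipschitz in weights and state for the maximum norm. Direct differentiation gives the constant $\Gamma=7ME^4R^5$. Partition the cube of all $(3M+2)E^2L$ weights into cells of side at most $\Gamma^{-2L}/4$. The outputs of two $R$-linear Transformers in one cell then differ by at most $1/4$ in each coordinate. There are at most $2^H$ cells, where we may take
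\[
p\le H\lesssim ME^2L^2\log(2MER).
\]
Choose an $R$-linear representative from each cell that contains one.

Let $m=\lceil5H/p\rceil$, and draw nonempty sets $S_1,\dots,S_m$ independently and uniformly. Since $N\le2^{p/2}/16$, a fixed representative learns $S_j$ with probability at most $(4N/3)/(2^p-1)\le2^{-p/2}/4$. It learns at least half of the $S_j$ with probability at most
\[
2^m\big(2^{-p/2}/4\big)^{m/2}=2^{-pm/4}<2^{-H}.
\]
By a union bound, we can fix the $S_j$ so that no representative learns half of them. By the triangle inequality, every $R$-linear $\Theta$ then has $\sqrt{e_\Theta(S_j)}\ge1/2-1/4$ for at least $m/2$ indices $j$.

Let $\nu=m^{-1}\sum_j\delta_{\omega_{S_j}}$. For all signs $\varepsilon_j$, the function $\psi_\varepsilon=(\pi pm)^{-1}\sum_j\varepsilon_j\chi_{S_j}$ belongs to $\cG(\nu,1)$. With independent random signs, linearity in the labels makes the cross terms vanish, and
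\[
\E_\varepsilon\E\,\cR(\psi_\varepsilon)\ge\frac1{(\pi pm)^2}\sum_je_\Theta(S_j)\ge\frac1{32\pi^2p^2m}\gtrsim\frac1{pH}.
\]
Some choice of signs attains this bound. \qed

\section{Proof of Corollary \ref{cor}}

For uniform $\mu$, we have $\|\widehat\psi-\psi\|^2=|\cZ|\,\cR(\psi)$. Since $\|\overline\psi-\widehat\psi\|=|1-\|\widehat\psi\||\le\|\widehat\psi-\psi\|$, it follows that $\|\overline\psi-\psi\|\le2\|\widehat\psi-\psi\|$. Moreover,
\[
\|\overline\psi\,\overline\psi^\dagger-\psi\psi^\dagger\|_F^2=2\big(1-|\langle\overline\psi,\psi\rangle|^2\big)=2\min_{c\in\mathbb C}\|c\overline\psi-\psi\|^2\le2\|\widehat\psi-\psi\|^2 .
\]
The claim follows from \eqref{eq:main}. \qed

\section{Auxiliary Materials}

\begin{lemma}[Rademacher inequalities \cite{ledoux,boucheron}]\label{lem:rad}
Let $\varepsilon_1,\dots,\varepsilon_J$ be independent random signs.

(i) For i.i.d.\ $X_j$ and a uniformly bounded, separable class of functions $f$,
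\[
\E\sup_f\sum_j\big(\E f(X_j)-f(X_j)\big)\le2\,\E\sup_f\sum_j\varepsilon_jf(X_j).
\]

(ii) For bounded $\mathcal T\subset\R^J$ and $1$-Lipschitz functions $\varphi_j$ with $\varphi_j(0)=0$,
\[
\E\sup_{t\in\mathcal T}\sum_j\varepsilon_j\varphi_j(t_j)\le\E\sup_{t\in\mathcal T}\sum_j\varepsilon_jt_j .
\]
The same holds with absolute values around both sums and a factor $2$ on the right.

(iii) For finite $\mathcal T\subset[-a,a]^J$, $\ \E\max_{t\in\mathcal T}|\sum_j\varepsilon_jt_j|\le a\sqrt{2J\log(2|\mathcal T|)}$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 7.7.1]{tropp}}]\label{lem:bern}
Let $X_i$ be independent, centered, symmetric random matrices with $X_i\preceq bI$ and $\sum_i\E X_i^2\preceq V$. For $t\ge\|V\|^{1/2}+b/3$,
\[
\PP\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big).
\]
\end{lemma}

\end{document}
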